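# A Centering Approach to Mean Square Consistency of the Censored Sample Mean in Wiener Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, complete proof is given of Mzyk's theorem on mean square consistency of the censored sample mean estimate of a Wiener system nonlinearity. The setting is a finite-impulse response filter, a bounded i.i.d. input whose density is continuous and positive near zero, and zero-mean stationary ergodic output noise independent of the input. Convergence holds wherever the nonlinearity and the density are continuous and the density is positive, provided that the noise variance is finite. The original argument also uses this positivity and finiteness, and the theorem is false without either. The proof rests on one identity and one covariance bound, which compare the estimation error with the average of all noise samples. No distributional approximation or limit theorem for the selected samples is needed.**

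***Index Terms*—Censored sample mean, ergodic noise, nonparametric identification, Wiener system.**

## I. INTRODUCTION

This note concerns the recovery of the static characteristic $\mu$ of a Wiener system, whose internal signal cannot be measured. Early nonparametric methods relied on Gaussian inputs and recovered the invertible part of $\mu$ [2]. Mzyk [1] removed both restrictions by averaging only those outputs whose recent inputs force the internal signal close to the estimation point. Related kernel estimates were later proposed for Wiener–Hammerstein systems [3].

The main theorem of [1] asserts mean square consistency under ergodic noise. Its proof, given as a sketch, computes the limiting mean and variance of a selected output, approximates the number of selected outputs by a Poisson variable, and applies the law of large numbers to them. The last two steps need further justification, because the selection events overlap and an ergodic sequence need not obey the law of large numbers along a subsequence.

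Our proof removes these steps. It uses known devices from regression theory, in which the effect of dependent errors under a random design separates from that of smoothing (Csörgő and Mielniczuk [4], Yang [5]). The closest techniques are the following two.

- Kulik and Lorek [6, Sec. 5] replace the random denominator by a constant and center the numerator, within a martingale analysis.
- Doukhan and Lang [7, Lemmas 1 and 2], extending work of Collomb, bound moments of a ratio by using the fact that it is a convex combination. Their mean square bound requires moments of order higher than two.

The contribution here is a reduction that needs only second moments. In particular: 1) one identity handles the random denominator and the empty sample together; 2) one covariance bound controls both of its terms; 3) ergodicity is applied only to the full noise sequence. Appendices A and B contain the entire proof.

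## II. STATEMENT OF THE PROBLEM

The system is

$$y_k=\mu(x_k)+z_k,\qquad x_k=\sum_{j=0}^{S}\lambda_j u_{k-j},\tag{1}$$

with $\mu$ measurable. The value $\mu(x)$ is to be estimated from $u_{1-S},\dots,u_N$ and $y_1,\dots,y_N$. The assumptions are those of [1].

**A1)** The inputs $u_k$ are i.i.d. with $|u_k|<u_{\max}$. They have a density $\vartheta_u$ that is continuous and positive near $0$.

**A2)** The order $S$ is finite and known, and $\lambda_0=1$.

**A3)** The function $\mu$ is continuous almost everywhere on $(-u_{\max},u_{\max})$.

**A4)** The noise $\{z_k\}$ is stationary and ergodic, is independent of $\{u_k\}$, and has mean zero and variance $\sigma^2<\infty$.

Finiteness of the variance is implicit in [1], where it enters in equation (20). Of A3), only continuity at the estimation point will be used.

We write $\|X\|=(EX^2)^{1/2}$ and $\bar z_N=N^{-1}\sum_{k=1}^N z_k$. The notation $a\sim b$ means that $a/b$ eventually stays between two positive constants. Sums over $k$ run from $1$ to $N$.

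The only limit theorem we quote is the mean ergodic theorem [8, Ch. X]: a zero-mean stationary ergodic sequence with finite variance satisfies

$$\|\bar z_N\|\to0.\tag{2}$$

## III. BACKGROUND OF THE APPROACH

As in [1], the data are selected by means of the distance

$$\Delta_k(x)=|u_k-x|+\sum_{j=1}^{S}|u_{k-j}|.$$

For a threshold $h>0$, put

$$I_k=\mathbf 1\{\Delta_k(x)\le h\},\qquad p=EI_k,\qquad N_0=\sum_k I_k .\tag{3}$$

A small $\Delta_k(x)$ places $x_k$ near $x$, so the difficulty lies in averaging the noise. It is not enough to know that $N_0$ is large. For instance, let $z_k=(-1)^k\varepsilon$ with $\varepsilon$ a fair random sign. This noise satisfies A4), but its average over any nonempty set of even times equals $\varepsilon$.

What helps is that every time instant has the same chance $p$ of being selected. We therefore write $I_k=p+(I_k-p)$. The constant part yields the full average $\bar z_N$. The centered parts are uncorrelated beyond lag $S$, and they remain so after multiplication by the noise, however strongly the noise is correlated.

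## IV. IDENTIFICATION ALGORITHM

### A. The Algorithm

The procedure of [1] is unchanged.

**Step 1.** Choose $h=h(N)$ and compute the indicators (3).

**Step 2.** Set

$$\widehat\mu_N(x)=\begin{cases}N_0^{-1}\sum_k I_ky_k,&N_0>0,\\ 0,&N_0=0.\end{cases}\tag{4}$$

### B. Limit Properties

**Theorem 1** ([1, Theorem 1]). *Assume A1)–A4), and let $h(N)\sim N^{-\alpha}$ with $0<\alpha<1/(S+1)$. At every point $x$ where $\mu$ and $\vartheta_u$ are continuous and $\vartheta_u(x)>0$,*

$$E[\widehat\mu_N(x)-\mu(x)]^2\to0\quad\text{as }N\to\infty.\tag{5}$$

(The proof is in Appendices A and B.)

The condition $\vartheta_u(x)>0$ is missing from the printed statement in [1], but it is assumed in the proof there, just before equation (21). It cannot simply be omitted (Section VI). The next result also covers points where the density vanishes.

**Proposition 1.** *Assume A1)–A4), let $h(N)\to0$, and let $\mu$ be continuous at $x$. Then $Np\to\infty$ implies (5). The converse holds if $\mu(x)\neq0$, that is, unless the default value in (4) happens to be correct.*

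(The proof is in Appendix C.)

The method also determines when the rate proposed in [1] is attained.

**Theorem 2.** *In the setting of Theorem 1, let $\alpha=1/(S+3)$, and suppose that $|\mu(t)-\mu(x)|\le d|t-x|$ for some $d$ and all $t$ near $x$. Then*

$$E[\widehat\mu_N(x)-\mu(x)]^2=O(N^{-2/(S+3)})$$

*if and only if $E\bar z_N^2=O(N^{-2/(S+3)})$. Absolute summability of the noise covariances is sufficient.*

(The proof is in Appendix D.)

This is narrower than [1, Theorem 2]. That statement has no condition on $\bar z_N$, and it bounds only the symmetric difference $\mu(x+\delta)-\mu(x-\delta)$. We make no claim that this $\alpha$ is optimal.

## V. GENERALIZATION FOR THE IIR LINEAR FILTER

Let the filter have infinite impulse response (IIR), and replace A2) by

$$x_k=\sum_{j=0}^\infty\lambda_ju_{k-j},\qquad \lambda_0=1,\qquad|\lambda_j|\le\zeta\eta^j,\tag{6}$$

where $\zeta\ge1$ and $0\le\eta<1$. Following [1], choose a truncation order $S=S(N)$ and use in (3) the distance

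$$\Delta_k(x)=|u_k-x|+\sum_{j=1}^{S}b_j|u_{k-j}|,\tag{7}$$

with either $b_j\equiv1$ or $b_j=\zeta\eta^j$.

**Theorem 3** ([1, Theorem 3]). *Assume A1), A3), A4) and (6). Let $h(N)\sim N^{-\alpha(N)}$, $\alpha(N)\sim(\log N)^{-r}$ and $S(N)\sim(\log N)^q$, where $0<q<r<1$. Then the estimate based on (7) satisfies (5) at every $x$ where $\mu$ and $\vartheta_u$ are continuous and $\vartheta_u(x)>0$.*

(The proof is in Appendix E.)

## VI. EXAMPLES

The following examples explain the conditions that we have made explicit.

*Vanishing density.* Take $S=0$, $\mu\equiv1$, $z_k\equiv0$, and $\vartheta_u(u)=\frac45|u-\frac12|$ on $(-1,1)$. Assumptions A1)–A4) hold, and both functions are continuous at $x=\frac12$. For $h=N^{-3/4}$ and large $N$ we have $Np=\frac45N^{-1/2}\to0$. The mean square error equals $P(N_0=0)\ge1-Np$, so it tends to $1$.

*Infinite variance.* Take $S=0$, $\mu\equiv0$ and $0<p<1$. With positive probability $N_0=1$, and the error is then a single noise sample. If $Ez_k^2=\infty$, the mean square error is infinite.

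*Long memory.* Stationary Gaussian noise with covariance $(1+|k|)^{-\gamma}$, $\gamma>0$, satisfies A4), so Theorem 1 applies. However, $E\bar z_N^2\ge N^{-\gamma}$, so the rate in Theorem 2 fails when $\gamma<2/(S+3)$.

## VII. CONCLUSION

Under the hypotheses of Theorem 1, the error of the censored sample mean differs from the uncensored noise average by a term that vanishes in mean square. Centering the selection indicators shows this directly. Consistency then follows from the ordinary mean ergodic theorem, with no mixing condition and no analysis of the distribution of $N_0$.

## APPENDIX

### A. Technical Lemma

**Lemma.** *Let $\{u_k\}$ be i.i.d., and let $y_k=\mu(x_k)+z_k$, where $\{z_k\}$ is independent of $\{u_k\}$ and $\|z_k\|\le\sigma$. Let $I_k\in\{0,1\}$ be a fixed measurable function of $(u_k,\dots,u_{k-S})$ with $p=EI_k>0$. Suppose that $|\mu(x_k)-\mu(x)|\le\omega$ whenever $I_k=1$, where $\omega$ is a constant. Then, with $M=\max\{\sigma,|\mu(x)|\}$, the estimate (4) satisfies*

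$$\|\widehat\mu_N(x)-\mu(x)-\bar z_N\|\le\omega+2M\sqrt{\frac{2S+1}{Np}}.\tag{8}$$

*Proof.* Let $V$ be the average of the selected $z_k$ if $N_0>0$, and let $V=-\mu(x)$ if $N_0=0$. In both cases

$$|\widehat\mu_N(x)-\mu(x)-V|\le\omega\qquad\text{and}\qquad N_0V=\sum_k I_kz_k .$$

The second relation rearranges to

$$Np\,(V-\bar z_N)=\sum_k(I_k-p)z_k\;-\;V\sum_k(I_k-p).\tag{9}$$

The covariance of $I_j$ and $I_k$ vanishes for $|j-k|>S$, and its modulus never exceeds $\operatorname{var}I_1\le p$. Hence, for any sequence $\{a_k\}$ independent of the input with $\|a_k\|\le a$,

$$\Big\|\sum_k(I_k-p)a_k\Big\|^2=\sum_{j,k}\operatorname{cov}(I_j,I_k)\,E[a_ja_k]\le(2S+1)Np\,a^2.\tag{10}$$

Taking $a_k=z_k$ bounds the norm of the first term on the right of (9) by $M\sqrt{(2S+1)Np}$.

Given the input, $V$ is either $-\mu(x)$ or the average of a fixed set of $z_k$. Independence and the triangle inequality therefore give $E[V^2\mid\{u_k\}]\le M^2$. Since $\sum_k(I_k-p)$ depends only on the input, the second term has norm at most $M\|\sum_k(I_k-p)\|$. By (10) with $a_k=1$, this too is at most $M\sqrt{(2S+1)Np}$. Dividing (9) by $Np$ gives (8). ∎

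### B. Proof of Theorem 1

Put $\Lambda=\max_j|\lambda_j|$. Since $\lambda_0=1$, we have $|x_k-x|\le\Lambda\Delta_k(x)$. The Lemma thus applies with

$$\omega=\sup_{|t-x|\le\Lambda h}|\mu(t)-\mu(x)|,\tag{11}$$

which tends to zero by continuity of $\mu$ at $x$.

Near $0$ and near $x$, the density is at least some $c>0$. As observed in [1], $I_k=1$ whenever each of the $S+1$ independent terms of $\Delta_k(x)$ is at most $h/(S+1)$. For large $N$ this gives

$$Np\ge N\Big(\frac{2ch}{S+1}\Big)^{S+1}\sim N^{1-\alpha(S+1)}\to\infty.\tag{12}$$

So the right side of (8) tends to zero, and (2) yields (5). ∎

### C. Proof of Proposition 1

Sufficiency follows from (8), (11) and (2).

For the converse, suppose that $Np\le C$ along a subsequence, and fix a positive integer $B\ge4C$. Divide $\{1,\dots,N\}$ into $B$ consecutive blocks whose lengths differ by at most one, and remove the last $S$ indices of each block.

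The shortened blocks depend on disjoint sets of inputs. For large $N$ in the subsequence, each of them contains a selected index with probability at most $(N/B+1)p\le\frac12$. The removed indices contain one with probability at most $BSp$. Therefore

$$E[\widehat\mu_N(x)-\mu(x)]^2\ge\mu(x)^2P(N_0=0)\ge\mu(x)^2\,(2^{-B}-BSp).$$

Along the subsequence $p\to0$, so (5) fails if $\mu(x)\ne0$. ∎

### D. Proof of Theorem 2

By (11), $\omega\le d\Lambda h$ for large $N$. Together with (12), this makes the right side of (8) $O(N^{-1/(S+3)})$. The triangle inequality gives

$$\Big|\,\|\widehat\mu_N(x)-\mu(x)\|-\|\bar z_N\|\,\Big|=O(N^{-1/(S+3)}),$$

which proves the equivalence. Absolutely summable covariances give $E\bar z_N^2=O(1/N)$. ∎

### E. Proof of Theorem 3

Both choices of weights satisfy $|\lambda_j|\le\zeta b_j$ and $b_j\le\zeta$ for $j\ge1$. Thus $I_k=1$ implies

$$|x_k-x|\le\zeta h+\frac{u_{\max}\zeta\eta^{S+1}}{1-\eta}.$$

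This bound tends to zero, because $\log(1/h)\sim(\log N)^{1-r}$ and $S\to\infty$. The Lemma therefore applies for each large $N$, with $\omega\to0$.

The argument for (12) now gives $p\ge[2ch/(\zeta(S+1))]^{S+1}$. Hence

$$\log(1/p)=O\big((\log N)^{1+q-r}\big)=o(\log N).$$

It follows that $(2S+1)/(Np)\to0$, and (8) and (2) yield (5). ∎
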